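# Optimal Bounds in Distributed PROMPT-LTL Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of computing the least bound with respect to which a PROMPT-LTL specification is realizable by $n$ synchronous processes with nested sets of inputs. Whether some bound exists can be decided in $(n+1)$-fold exponential time, as for LTL.

We show that finding the least bound is much harder. If the environment has at least four outputs that no process reads, then deciding whether the least bound is odd is $(2n+1)$-ExpTime-complete. In this setting we also determine the cost of approximation: each additional exponential of precision costs exactly one exponential of time, until the cost of the exact problem is reached. For LTL specifications with prompt request-response conditions and $n\ge 2$, the exact problem is $2n$-ExpTime-complete, with or without unread outputs. The lower bounds hold for fixed architectures with a sufficiently large constant number of propositions at each level of information.

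## 1 Introduction

Linear Temporal Logic (LTL) can demand that every request is answered, but not that the waiting times stay bounded. Parametric LTL [1] and its fragment PROMPT-LTL [8] can. The formula $\mathbf G(\mathit{req}\to\mathbf{F_P}\,\mathit{resp})$ holds with respect to a bound $k$ if no request waits for more than $k$ steps. Synthesis for such a logic raises two questions: is there a bound that some implementation meets, and what is the least such bound?

The first question is well understood. The alternating color technique of Kupferman, Piterman, and Vardi [8] reduces it to LTL realizability. Jacobs, Tentrup, and Zimmermann [7] carried this reduction over to synchronous distributed systems. They concluded that PROMPT-LTL realizability is decidable for the same architectures as LTL realizability, namely those without information forks [4].

The reduction does not answer the second question, because it loses a factor of two in the bound. One might hope to remove this loss, so that optimal implementations also come at the price of LTL synthesis. We show that this is impossible.

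**Our Contributions.** We consider *nested* architectures, in which each of $n$ processes reads a proper subset of the environment outputs read by its predecessor. These architectures have no information fork. An environment output is *hidden* if no process reads it. Let $\exp_j$ denote the $j$-fold exponential function. We prove the following bounds.

| Problem | Setting | Complexity |
|---|---|---|
| Existence of a bound | all nested architectures | in $(n+1)$-ExpTime |
| Least bound up to a factor $1+1/\exp_j(\lvert\varphi\rvert)$, for $1\le j\le n+1$ | at least four hidden outputs | $(n+j)$-ExpTime, tight |
| Least bound | at least four hidden outputs | $(2n+1)$-ExpTime, tight |
| Least bound for LTL with prompt request-response conditions | $n\ge2$ | $2n$-ExpTime, tight |

The lower bounds require a sufficiently large constant number of propositions at each level. They use only two prompt subformulas.

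By the time hierarchy theorem, the gaps in the table are unconditional. With hidden outputs, the factor two can be lowered to $1+2^{-|\varphi|}$ within $(n+1)$-fold exponential time, but not to $1+2^{-2^{|\varphi|}}$. The length of the answer does not explain this, since the least bound has only $n$-fold exponentially many bits. The hardness results transfer to pipelines with private outputs and to a single asynchronous process.

The main obstacle is that $\mathbf{F_P}$ is monotone. It compares a distance with the bound in one direction only, whereas hardness proofs need exact distances. We use two drifting tokens whose total drift is known in advance, which forces a long chain of inequalities to be tight. The hierarchy of processes can then be used twice: first to make the least bound $(n+1)$-fold exponential, and then to simulate a computation that is $n$-fold exponential in that bound.

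**Related Work.** For model checking, optimal bounds are computable in polynomial space [1]. For games with perfect information, Zimmermann [17] computes them in triply-exponential time. Tentrup, Weinert, and Zimmermann [14] approximate them within a factor of two in doubly-exponential time. Weinert and Zimmermann [16] prove that playing parity games with costs optimally is PSpace-complete, and hence harder than winning them under a complexity-theoretic assumption. They also observe that the only lower bound known for optimizing PROMPT-LTL is the one inherited from LTL. We know of no earlier separation of optimization from realizability for this logic.

Our upper bounds combine the tree automata constructions of [4, 9] with a counting variant of the alternating color technique. The idea of imposing the block length only after determinization is taken from [14]. Our lower bounds use two classical devices: counters that are checked by better-informed processes [11, 13], and the comparison of addresses with one that is marked later [15]. The new ingredients are the two-token argument and the second use of the hierarchy.

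## 2 Prompt LTL

PROMPT-LTL formulas over a finite set of propositions are generated by

$$\varphi ::= a \mid \neg a\mid \varphi\wedge\varphi\mid\varphi\vee\varphi\mid \mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf R\,\varphi\mid\mathbf{F_P}\,\varphi .$$

They are evaluated on an $\omega$-word $w$ at a position $t$ with respect to a bound $k\in\mathbb N$. The LTL operators have their standard meaning, and $(w,t,k)\models\mathbf{F_P}\psi$ holds if $(w,t',k)\models\psi$ for some $t'$ with $t\le t'\le t+k$. We omit $t$ when it is $0$. Satisfaction is preserved when $k$ grows.

The size $|\varphi|$ is the number of subformulas. We use $\mathbf F$ and $\mathbf G$ as usual, and we negate formulas without $\mathbf{F_P}$ freely. Every first-order property of $\omega$-words is expressible in LTL [5]. We apply this fact only to fixed properties, so the cost of the translation is irrelevant.

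Let $\exp_0(m)=m$ and $\exp_{h+1}(m)=2^{\exp_h(m)}$. For $h\geq 1$, the class $h$-ExpTime of problems decidable in time $\exp_h(\mathrm{poly})$ equals alternating space $\exp_{h-1}(\mathrm{poly})$ [3].

**Counting Colors.** Let $r$ be a fresh proposition, and let $w'$ extend $w$ by values for $r$. We define $w'\models_M\varphi$ like ordinary satisfaction, with one change: $\mathbf{F_P}\psi$ holds at $t$ if $\psi$ holds at some $t'\ge t$ such that at most $M$ positions in $[t,t')$ carry $r$.

**Lemma 1.** *Let $M,B\ge1$.*

1. *If $r$ holds exactly at the multiples of $B$ and $(w,MB)\models\varphi$, then $w'\models_M\varphi$.*
2. *If any $B$ consecutive positions contain an $r$ and $w'\models_M\varphi$, then $(w,(M+1)B-1)\models\varphi$.*
3. *One can construct a nondeterministic Büchi automaton with $(M+2)^{O(|\varphi|)}$ states for $\{w'\mid w'\not\models_M\varphi\}$. For each $k\geq 0$, one can construct one with $(k+2)^{O(|\varphi|)}$ states for $\{w\mid (w,k)\not\models\varphi\}$.*

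*Proof.* In the first case, an interval of length at most $MB$ contains at most $M$ occurrences of $r$. In the second, an interval with at most $M$ occurrences is shorter than $(M+1)B$. Both claims follow by induction on $\varphi$.

For the third, use the tableau construction that guesses at each position which subformulas are claimed to fail. A claim that $\mathbf{F_P}\psi$ fails requires $\psi$ to fail until $M+1$ occurrences of $r$ have been passed. The most recent such claim subsumes what remains of earlier ones. Hence one counter with $M+2$ values per prompt subformula suffices. Counting all positions gives the second automaton. ∎

## 3 Synchronous Distributed Synthesis with Optimal Bounds

We use the synchronous model of [7].

**Architectures.** A *nested architecture of height $n\geq 1$* has a finite set $E$ of environment outputs and system processes $p_1,\dots,p_n$. Process $p_i$ has inputs $I_i$ and outputs $O_i$. The sets $E,O_1,\dots,O_n$ are pairwise disjoint, and

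$$E\supseteq I_1\supsetneq I_2\supsetneq\dots\supsetneq I_n\supsetneq I_{n+1}:=\emptyset .$$

The propositions in $H_0=E\setminus I_1$ are *hidden*. For $1\le i\le n$, let $H_i=I_i\setminus I_{i+1}$. The architecture is *$c$-wide* if $|H_i|\ge c$ and $|O_i|\ge c$ for $1\le i\le n$. In all complexity statements, the architecture is fixed and the formula is the input.

**Strategies.** A strategy for $p_i$ is a function $f_i\colon(2^{I_i})^*\to2^{O_i}$, which we also view as a labeled tree. It is *finite-state* if a finite transition system generates it. A *profile* $f=(f_1,\dots,f_n)$ and an *input* $u\in(2^E)^\omega$ determine the *outcome* $f[u]$, whose letter at position $t$ is

$$u_t\cup\bigcup_{i} f_i\big((u_0\cap I_i)\cdots(u_{t-1}\cap I_i)\big).$$

**Optimal Bounds.** A profile $f$ *realizes $\varphi$ with bound $k$* if $(f[u],k)\models\varphi$ for all $u$. Let $\mathrm{opt}(\varphi)$ be the least $k$ for which a finite-state profile does so, or $\infty$ if there is no such $k$. We do not count $\infty$ as odd.

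A *$j$-approximation* for $\varphi$ is a value $k\in\mathbb N\cup\{\infty\}$ with

$$\mathrm{opt}(\varphi)\le k\le\Big(1+\frac1{\exp_j(|\varphi|)}\Big)\mathrm{opt}(\varphi).$$

A *request-response formula* has the form $\chi\wedge\bigwedge_i\mathbf G(\mathit{req}_i\to\mathbf{F_P}\,\mathit{resp}_i)$, where $\chi$ is an LTL formula and all $\mathit{req}_i$ and $\mathit{resp}_i$ are propositions.

**Upper Bounds.** We use the following standard constructions, for fixed alphabets.

- A nondeterministic Büchi word automaton with $s$ states has a complementary deterministic parity automaton with $2^{\mathrm{poly}(s)}$ states and $O(s)$ priorities [12].
- An alternating parity tree automaton can be *narrowed* to a smaller set of inputs without new states or priorities. The result accepts a strategy if the original accepts its extension that ignores the removed inputs [9].
- An alternating parity tree automaton with $s$ states has a nondeterministic equivalent with $2^{\mathrm{poly}(s)}$ states and $\mathrm{poly}(s)$ priorities [10].
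- Nondeterministic parity tree automata are closed under projection without growth. With $s$ states and $c$ priorities, emptiness is decidable in time $s^{O(c)}$, and a nonempty automaton accepts a strategy with at most $s$ states [6].

Call a parity automaton *$h$-small* if it has $\exp_h(\mathrm{poly}(|\varphi|))$ states and $\exp_{h-1}(\mathrm{poly}(|\varphi|))$ priorities. Emptiness of an $h$-small nondeterministic automaton is decidable in $h$-fold exponential time. The next lemma summarizes the procedure of [4, 9].

**Lemma 2.** *Let $\mathcal D$ be an $h$-small deterministic parity word automaton that does not read $H_0$. One can construct an $(h+n-1)$-small nondeterministic tree automaton that accepts $f_n$ if, and only if, $f_n$ extends to a profile all of whose outcomes are accepted by $\mathcal D$. If an accepted $f_n$ is finite-state, the profile can be chosen finite-state.*

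*Proof.* We build automata $\mathcal T_i$ over strategies with inputs $I_i$ and outputs $O_i\cup\dots\cup O_n$. The automaton $\mathcal T_1$ runs $\mathcal D$ on every branch. To obtain $\mathcal T_{i+1}$ from $\mathcal T_i$, project away $O_i$, narrow to $I_{i+1}$, and remove alternation. Each step costs one exponential, and $\mathcal T_n$ has the required language.

Suppose that $\mathcal T_{i+1}$ accepts a finite-state strategy. The product of $\mathcal T_i$ with its transition system recognizes the suitable choices of $f_i$. It is nonempty, so it accepts a finite-state choice. Repeating this step yields a finite-state profile. ∎

**Theorem 1.** *Fix a nested architecture of height $n$.*

1. *Whether $\mathrm{opt}(\varphi)$ is finite can be decided in $(n+1)$-fold exponential time. If it is, then $\mathrm{opt}(\varphi)\le\exp_{n+1}(\mathrm{poly}(|\varphi|))$.*
2. *The value $\mathrm{opt}(\varphi)$ is computable in $(2n+1)$-fold exponential time.*
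3. *For each fixed $j\ge1$, a $j$-approximation is computable in $(n+j)$-fold exponential time.*
4. *For request-response formulas, $\mathrm{opt}(\varphi)$ is computable in $2n$-fold exponential time.*

*Proof.* To apply Lemma 2 to a condition on outcomes, we take a Büchi automaton for its violations, project away $H_0$, and construct a deterministic automaton for the complement.

Add $r$ to the outputs of $p_n$. Let $P(M,B)$ state that some finite-state profile has only outcomes $w'$ such that $w'\models_M\varphi$ and any $B$ consecutive positions contain an $r$. By Lemma 1,

$$\mathrm{opt}(\varphi)\le MB\quad\Longrightarrow\quad P(M,B)\quad\Longrightarrow\quad\mathrm{opt}(\varphi)<(M+1)B.\tag{1}$$

*Item 1.* This is the argument of [7, 8], with $p_n$ providing the colors. Apply Lemma 2 to the condition that $w'\models_1\varphi$ and that $r$ holds infinitely often. The resulting automaton is $(n+1)$-small, and it is nonempty if $\mathrm{opt}(\varphi)$ is finite.

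Conversely, if it is nonempty, it accepts a strategy $f_n$ with $S\le\exp_{n+1}(\mathrm{poly}(|\varphi|))$ states. Every reachable cycle of this strategy outputs $r$. Hence $P(1,S+1)$ holds, and $\mathrm{opt}(\varphi)<2(S+1)$. From now on, assume that $\mathrm{opt}(\varphi)$ is finite.

*Item 2.* For $k\le\exp_h(\mathrm{poly}(|\varphi|))$ with $h\ge 1$, Lemmas 1 and 2 decide $\mathrm{opt}(\varphi)\le k$ in $(n+h)$-fold exponential time. Try every $k$ up to the bound of Item 1.

*Item 3.* Let $M=3\exp_j(|\varphi|)$. First test every $k\le(M+1)^2$ as in Item 2. If no test succeeds, find the least $B\geq 1$ with $P(M,B)$ and return $(M+1)B$. By (1), this value exceeds $\mathrm{opt}(\varphi)$, so $B>M+1$. Minimality of $B$ gives $\mathrm{opt}(\varphi)>M(B-1)$. The approximation ratio is therefore at most $(1+1/M)^2\le1+3/M$.

To test $P(M,B)$, apply Lemma 2 to the condition $w'\models_M\varphi$ alone. Then intersect the resulting $(n+j)$-small automaton with a counter that checks the distances between occurrences of $r$. As $B\le\mathrm{opt}(\varphi)$, the product is still $(n+j)$-small, and the number of tests is at most $(n+1)$-fold exponential.

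*Item 4.* Universal quantification over $H_0$ distributes over the conjuncts. The conjunct $\chi$ yields a $2$-small deterministic automaton. Discard the trivial conjuncts with $\mathit{req}_i=\mathit{resp}_i$. In each of the others, the worst case is that a hidden request always holds and a hidden response never holds. After this substitution, a deterministic safety automaton with $O(k+1)$ states checks the conjunct by tracking the oldest open request. For all $k$ up to the bound of Item 1, the product is $(n+1)$-small. Lemma 2 turns it into a $2n$-small tree automaton. ∎

## 4 Lower Bounds

Given an alternating Turing machine and an input word, we construct a formula whose optimal bound is $N-1$ if the machine accepts and $N$ otherwise. Here $N$ is a large even number.

Section 4.1 shows how the ability to measure one exact distance lets us enforce long computations. Section 4.2 constructs periodic signals with periods $N$ and $N+1$. Sections 4.3 and 4.4 combine these signals with the bound $N-1$ to measure the distance $N+1$.

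Each construction uses fresh propositions. Their number depends only on $n$ and the Turing machine.

### 4.1 Measuring Distances

A *delay machine* $\mathcal M$ has a finite set $Z$ of states, including two distinct states $\mathit{idle}$ and $\mathit{init}$. Its transition function $\delta$ maps $Z\times(Z\setminus\{\mathit{idle}\})\times\{0,1\}$ to nonempty subsets of $Z\setminus\{\mathit{idle}\}$. For $d\ge2$, a *$d$-run started at $\tau$* on the bits $x_0x_1\cdots$ is a sequence $(z_t)_{t\in\mathbb Z}$ with

$$z_t=\mathit{idle}\ \ (t\le\tau),\qquad z_{\tau+1}=\mathit{init},\qquad z_{t+1}\in\delta(z_{t+1-d},z_t,x_t)\ \ (t>\tau).$$

Thus the machine has a finite control, and in each step it reads what it wrote $d$ steps earlier. For fixed $d$, a finite-state strategy can produce such a run.

**Clocks.** Let $D(d)=d\cdot2^d$, and let $D^i$ denote the $i$-th iterate of $D$. For $\epsilon\in\{0,1\}$, there is a deterministic delay machine $\mathcal C_\epsilon$, independent of $d$, whose $d$-run started at $\tau$ is in $\mathit{init}$ exactly at the times

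$$\tau+1+i\,(D(d)+\epsilon),\qquad i\in\mathbb N.$$

The machine ignores the input bits and works in passes of $d$ steps. It marks the first symbol of each pass, so reading a mark tells it that the pass has ended. The first pass begins in $\mathit{init}$ and writes $0^d$. Each later pass increments the number written by the preceding one, least significant bit first. The pass that writes $1^d$ ends after $D(d)$ steps in total. Then $\mathcal C_0$ restarts at once, while $\mathcal C_1$ first writes one unmarked symbol.

**Checking Runs.** For an LTL formula $\pi$, a *$\pi$-pair* of a word is a pair $(t',t)$ with $t'<t$ such that $\pi$ holds at $t'$ and at $t$, but nowhere in between. Its *length* is $t-t'$.

Suppose that $p_i$ outputs encodings of states $z_t$ of $\mathcal M$, and that it reads a start signal $s$ and, if needed, a bit $x$. The LTL formula $\mathit{run}(\mathcal M,s,\pi)$ states the following.

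- Every position encodes a state. The state is $\mathit{idle}$ precisely up to and including the first $s$, and it is $\mathit{init}$ directly afterwards. If $s$ never holds, the state is always $\mathit{idle}$.
- For every $\pi$-pair $(t',t)$ with $z_t\ne\mathit{idle}$, we have $z_{t+1}\in\delta(z_{t'+1},z_t,x_t)$.

The second item is expressed by

$$\bigwedge_{z\in Z}\mathbf G\Big((\pi\wedge\mathbf Xz)\to\mathbf X\big(\pi\,\mathbf R\,(\pi\to\mathit{ok}_z)\big)\Big),$$

where $\mathit{ok}_z$ holds at $t$ if $z_t=\mathit{idle}$ or $z_{t+1}\in\delta(z,z_t,x_t)$. If $p_i$ produces a $d$-run started at the first $s$ and all $\pi$-pairs have length $d$, then $\mathit{run}(\mathcal M,s,\pi)$ holds.

For a converse, the environment must be able to check any step without warning the process. A *setting* is a triple $(f,U,V)$ consisting of a profile and sets of inputs $U\subseteq V$. In a setting, $\pi$ *measures $d$ against $p_i$* if there is a threshold $T$ such that, for all $u\in U$ and $t\ge T$, there is a $u'\in V$ with the following two properties:

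- $u'$ agrees with $u$ on $I_i$ at the positions $0,\dots,t$;
- $(t-d,t)$ is a $\pi$-pair of $f[u']$.

Then $\pi$ also measures $d$ against $p_{i+1},\dots,p_n$.

**Lemma 3.** *Let $\pi$ measure $d$ against $p_i$ in $(f,U,V)$ with threshold $T$, and let $f[u]\models\mathit{run}(\mathcal M,s,\pi)$ for all $u\in V$. If $u\in U$ has its first $s$ at a position $\tau\ge T$, then $p_i$ outputs a $d$-run started at $\tau$ in $f[u]$.*

*Proof.* The states up to position $\tau+1$ are correct by the first item of $\mathit{run}$. Let $t>\tau$, and choose $u'$ as in the definition. The transition from $t$ to $t+1$ is correct in $f[u']$, because $(t-d,t)$ is a $\pi$-pair there. The outcomes $f[u]$ and $f[u']$ agree on $x_t$ and on the outputs of $p_i$ up to position $t+1$. So the transition is also correct in $f[u]$. ∎

A clock that is forced to run correctly measures a longer distance against the next process.

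**Lemma 4.** *Let $1\le g\le g'\le n$. From $\pi$ one can construct in polynomial time LTL formulas $\mathit{Tow}$ and $\pi'$ such that the following hold for all $d\ge2$ and $d'=D^{g'-g}(d)$.*

1. *There are finite-state strategies for the fresh outputs such that every outcome whose $\pi$-pairs all have length $d$ satisfies $\mathit{Tow}$ and has only $\pi'$-pairs of length $d'$.*
2. *Let $(f,U,V)$ be a setting in which $U$ is closed under changing the fresh inputs and $f[u]\models\mathit{Tow}$ for all $u\in V$. If $\pi$ measures $d$ against $p_g$, then $\pi'$ measures $d'$ against $p_{g'}$.*

*Proof.* For $g'=g$, let $\mathit{Tow}$ be true and $\pi'=\pi$. It suffices to treat $g'=g+1$, since the general case follows by iteration.

Let $p_g$ run $\mathcal C_0$ with a fresh start signal $s\in H_g$. Put $\mathit{Tow}=\mathit{run}(\mathcal C_0,s,\pi)$, and let $\pi'$ say that this clock is in $\mathit{init}$. Producing the $d$-run proves Item 1.

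For Item 2, let $T$ be the threshold of $\pi$, let $u\in U$, and let $t\ge T+d'+1$. Change $u$ so that $s$ holds only at $t-d'-1$. The new input lies in $U$ and agrees with $u$ on $I_{g+1}$. By Lemma 3, $(t-d',t)$ is a $\pi'$-pair of its outcome. ∎

From now on, alternating Turing machines have one tape, branch in two ways, and halt on every branch.

**Lemma 5.** *Fix an alternating Turing machine $\mathcal A$ and $1\le g\le n$. From a word $y$ and a formula $\pi$ one can construct in polynomial time an LTL formula $\mathit{Sim}$ with the following properties. Let $d\geq 2$, and suppose that $\mathcal A$ uses fewer than $D^{n-g}(d)$ cells on $y$, including those holding the input.*

1. *If $\mathcal A$ accepts $y$, there are finite-state strategies for the fresh outputs such that $\mathit{Sim}$ holds on every outcome whose $\pi$-pairs all have length $d$.*
2. *Let $(f,U,U)$ be a setting in which $\pi$ measures $d$ against $p_g$, and in which $U$ is nonempty and closed under changing the fresh inputs. If $f[u]\models\mathit{Sim}$ for all $u\in U$, then $\mathcal A$ accepts $y$.*

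*Proof.* We describe a delay machine $\mathcal M_{\mathcal A}$. Each pass writes a marked cell followed by a configuration. The first pass chooses its content nondeterministically.

At the start of a later pass, the finite control holds the state and the scanned symbol of the previous configuration. It selects a transition, according to the input bit if that state is universal and nondeterministically otherwise. It then writes the successor configuration while reading the previous one. For a move to the left, it guesses at each cell whether the next cell carries the head. A wrong guess or a malformed configuration leads to a rejecting sink. A halting configuration leads to an accepting or a rejecting sink, as appropriate.

Let $p_n$ run this machine with fresh inputs $s,x\in H_n$. Let $\mathit{goal}_y$ say that, if the machine is started, its first pass writes the initial configuration on $y$, padded with blanks, and it eventually reaches the accepting sink. This is an LTL formula of size linear in $|y|$. Take $\mathit{Tow}$ and $\pi'$ from Lemma 4 with $g'=n$, and put

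$$\mathit{Sim}=\mathit{Tow}\wedge\mathit{run}(\mathcal M_{\mathcal A},s,\pi')\wedge\mathit{goal}_y .$$

For Item 1, use Lemma 4.1. Process $p_n$ produces a $D^{n-g}(d)$-run in which it writes the initial configuration, guesses correctly, and chooses accepting successors at existential configurations.

For Item 2, fix an input in $U$ whose first $s$ is sufficiently late. By Lemmas 4.2 and 3, $p_n$ produces a $D^{n-g}(d)$-run for every choice of the bits $x_t$. Suppose that $\mathcal A$ rejects $y$. The states up to time $t$ depend only on $x_0,\dots,x_{t-1}$. We can therefore choose the bits inductively so that every rejecting universal configuration is followed by a rejecting successor. The resulting outcome violates $\mathit{goal}_y$, a contradiction. ∎

### 4.2 Rulers and Tokens

Fix $1\le j\le n+1$ and $m\ge2$, and let $N=D^j(m)$. This number is even. Since $2^d\le D(d)$ and $4D(d)\le2^{4d}$, induction gives

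$$\exp_j(m)\le N<\exp_j(4m).\tag{2}$$

We let the environment run a counter on fresh propositions in $H_1$. The LTL formula $\gamma$ says that a proposition $\beta$ spells the $m$-bit numbers $0,\dots,2^m-1$ cyclically from position $0$ on, and that $\#$ marks the first bit of each number. It also says that a further proposition $q\in H_1$ holds at most once. With one auxiliary proposition for the carry, $\gamma$ has size $O(m)$.

Process $p_n$ runs $\mathcal C_0$ and $\mathcal C_1$ with a common start signal $s^*\in H_n$. Let $\mathit{tick}_\epsilon$ say that $\mathcal C_\epsilon$ is in $\mathit{init}$. An outcome is *ruled from $t_0$* if, for both values of $\epsilon$, the formula $\mathit{tick}_\epsilon$ holds exactly at the positions $t_0+i(N+\epsilon)$ with $i\in\mathbb N$.

Let $U_\tau$ be the set of inputs that satisfy $\gamma$, contain no $q$, and have their first $s^*$ at $\tau$. This set is nonempty. It constrains only $s^*$ and the propositions of $\gamma$.

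**Lemma 6.** *One can construct an LTL formula $\mathit{Rul}$ in time polynomial in $m$ such that the following hold.*

1. *There are finite-state strategies for its outputs such that every outcome satisfies $\gamma\to\mathit{Rul}$. Each outcome is ruled from the position after the first $s^*$, or has no ticks if $s^*$ never holds.*
2. *If all outcomes of a profile $f$ satisfy $\gamma\to\mathit{Rul}$, then there is a $\tau$ such that $f[u]$ is ruled from $\tau+1$ for all $u\in U_\tau$.*

*Proof.* For $Y\subseteq\{\#,\beta\}$, define

$$\pi_Y=\mathbf Fq\ \wedge\bigwedge_{i<2m}\ \bigwedge_{\alpha\in Y}\big(\mathbf X^i\alpha\leftrightarrow\mathbf F(q\wedge\mathbf X^i\alpha)\big).$$

Let $d_Y=m$ for $Y=\{\#\}$, and let $d_Y=D(m)$ for $Y=\{\#,\beta\}$. Assume that $\gamma$ holds. Any $2m$ consecutive positions contain a complete counter value. Hence two factors of length $2m$ agree on $Y$ if, and only if, their starting positions are congruent modulo $d_Y$. If $q$ holds at $t_q$, then $\pi_Y$ holds exactly at the positions $t\le t_q$ congruent to $t_q$. In particular, all $\pi_Y$-pairs have length $d_Y$.

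Let $V$ consist of the inputs satisfying $\gamma$, and let $U$ consist of those among them without $q$. For every profile $f$, the formula $\pi_Y$ measures $d_Y$ against $p_1$ in $(f,U,V)$: given $u\in U$ and $t\ge d_Y$, insert $q$ at $t+d_Y$.

If $j=1$, let $\pi'=\pi_{\{\#\}}$ and let $\mathit{Tow}$ be true. Otherwise, obtain them by applying Lemma 4 to $\pi_{\{\#,\beta\}}$ with $g=1$ and $g'=j-1$. In both cases, the distance associated with $\pi'$ is $D^{j-1}(m)$. Put

$$\mathit{Rul}=\mathit{Tow}\wedge\mathit{run}(\mathcal C_0,s^*,\pi')\wedge\mathit{run}(\mathcal C_1,s^*,\pi').$$

For Item 1, run all clocks with their intended delays, whether or not $\gamma$ holds. For Item 2, Lemma 4.2 shows that $\pi'$ measures $D^{j-1}(m)$ against $p_n$. Let $\tau$ be its threshold and apply Lemma 3 to both clocks. ∎

**Rows and Windows.** In a ruled outcome, a *row* consists of $N+1$ consecutive positions beginning with a $\mathit{tick}_1$. Number the rows from $0$. As $N$ and $N+1$ are coprime, both ticks hold together exactly at the beginnings of the rows whose number is divisible by $N$.

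A *window* consists of $2N+1$ consecutive rows, the first of which has a number divisible by $N$. Its rows have *indices* $0,\dots,2N$. Windows have a first-order definition that does not depend on $N$: a window starts at a common tick, and its last row starts at the second following common tick.

We place two tokens $a$ and $b$ in each row of a window. The next lemma is the reason why one-sided comparisons suffice.

**Lemma 7.** *Let $a_\rho,b_\rho\in\{0,\dots,N\}$ for $0\le\rho\le2N$, let $v_\rho\in\{0,1\}$ for $0\le\rho<2N$, and let $\Delta\ge0$. Suppose that*

$$a_{\rho+1}\ge a_\rho+v_\rho+\Delta\quad\text{and}\quad b_{\rho+1}\ge b_\rho+(1-v_\rho)+\Delta\qquad\text{for all }\rho<2N.\tag{3}$$

*Then $\Delta=0$, $a_0=b_0=0$, and all inequalities in (3) are equalities.*

*Proof.* Summing the inequalities yields $2N\ge a_{2N}+b_{2N}\ge a_0+b_0+2N(1+2\Delta)$. ∎

In particular, $v_\rho=0$ implies $a_{\rho+1}=a_\rho$. Such a step can be placed anywhere, in the following sense. For $0\le o\le N$, the *pattern for $o$* is the solution of (3) with $\Delta=0$ and

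$$v_0\cdots v_{2N-1}=1^o\,0^N\,1^{N-o}.$$

For $o\le\rho<o+N$, it satisfies $v_\rho=0$ and $a_\rho=a_{\rho+1}=o$. A window starts every $N$ rows, so we have:

> $(\dagger)$ For every $o\in\{0,\dots,N\}$, every row with number at least $N$ has an index $\rho$ with $o\le\rho<o+N$ in some window.

### 4.3 Architectures with Hidden Propositions

We say that computing $j$-approximations is *hard* for a complexity class if every language $L$ in the class has a polynomial-time map $y\mapsto\varphi_y$ such that each $j$-approximation for $\varphi_y$ is odd if, and only if, $y\in L$.

**Theorem 2.** *For every $n\ge1$ there is a $c$ such that the following hold in every $c$-wide nested architecture of height $n$ with at least four hidden propositions.*

1. *Deciding whether $\mathrm{opt}(\varphi)$ is odd is $(2n+1)$-ExpTime-complete.*
2. *For $1\le j\le n+1$, computing $j$-approximations is $(n+j)$-ExpTime-hard.*

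*Hardness holds for realizable formulas whose only prompt subformulas are $\mathbf{F_P}\,a$ and $\mathbf{F_P}\,b$, for two propositions $a$ and $b$.*

*Proof.* Membership follows from Theorem 1. Fix $j$ and an alternating machine $\mathcal A$ for an $(n+j)$-ExpTime-complete language. Given $y$, choose $m\ge2$, polynomial in $|y|$, such that $\mathcal A$ uses at most $\exp_{n+j-1}(m)$ cells on $y$. Take $N$, $\gamma$, and $\mathit{Rul}$ from Section 4.2.

Let $a,b,v,e$ be hidden propositions. Take $\mathit{Sim}$ from Lemma 5 with $g=1$ and $\pi=e$. By (2), the space condition of that lemma holds for $d=N+1$.

Let $\mathit{cert}$ be a fixed LTL formula expressing the first-order property that there is a window such that:

- each of its rows contains exactly one $a$ and exactly one $b$, and neither occurs outside the window;
- $v$ is constant on each of its rows, with value $v_\rho$ on the row with index $\rho$;
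- for some $\rho<2N$ with $v_\rho=0$, the proposition $e$ holds exactly at the $a$-positions of the rows with indices $\rho$ and $\rho+1$.

Define

$$\begin{aligned}
\mathit{short}={}&\mathbf F\big((a\wedge\mathbf X\,\mathbf{F_P}a)\vee(a\wedge v\wedge\mathbf{XX}\,\mathbf{F_P}a)\\
&\quad\vee(b\wedge\mathbf X\,\mathbf{F_P}b)\vee(b\wedge\neg v\wedge\mathbf{XX}\,\mathbf{F_P}b)\big),\\
\mathit{low}={}&\mathbf G(a\leftrightarrow\mathit{tick}_0)\to\mathbf G(a\to\mathbf X\,\mathbf{F_P}a),\\
\Phi={}&\gamma\to\big(\mathit{Rul}\wedge\mathit{low}\wedge(\neg\mathit{cert}\vee\mathit{short}\vee\mathit{Sim})\big).
\end{aligned}$$

Consider a ruled outcome satisfying $\mathit{cert}$. Let $a_\rho,b_\rho\in\{0,\dots,N\}$ be the offsets of the tokens from the beginning of the row with index $\rho$. The distance between consecutive occurrences of $a$ is $N+1+a_{\rho+1}-a_\rho$, and similarly for $b$. The formula $\mathit{short}$ fails with bound $k$ exactly if these distances are always at least $k+2+v_\rho$ for $a$ and at least $k+2+(1-v_\rho)$ for $b$. Therefore,

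$$\mathit{short}\text{ fails with bound }k\quad\Longleftrightarrow\quad\text{(3) holds with }\Delta=k-(N-1).\tag{4}$$

We claim that $\mathrm{opt}(\Phi)=N-1$ if $\mathcal A$ accepts $y$, and that $\mathrm{opt}(\Phi)=N$ otherwise.

*The bound $N$ is always realizable.* Use the strategies of Lemma 6.1 and keep the other outputs constant. Then $\mathit{low}$ holds for every bound $k\ge N-1$. If $\mathit{cert}$ holds, the outcome has ticks and is therefore ruled. In that case, $\mathit{short}$ holds with bound $N$, by (4) and Lemma 7.

*If $\mathcal A$ accepts $y$, the bound $N-1$ is realizable.* Add the strategies of Lemma 5.1. Suppose that $\mathit{cert}$ holds and that $\mathit{short}$ fails with bound $N-1$. By (4) and Lemma 7, the unique $e$-pair has length exactly $N+1$. Hence $\mathit{Sim}$ holds.

*If some $f$ realizes $\Phi$ with a bound $k\le N-1$, then $k=N-1$ and $\mathcal A$ accepts $y$.* Take $\tau$ from Lemma 6.2, so that all inputs in $U_\tau$ produce the same ticks. Some input in $U_\tau$ has $a$ exactly at the positions of $\mathit{tick}_0$. On its outcome, $\mathit{low}$ forces $k=N-1$.

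Let $U$ be the set of those $u\in U_\tau$ for which $f[u]$ satisfies $\mathit{cert}$ and violates $\mathit{short}$ with bound $N-1$. Then $f[u]\models\mathit{Sim}$ for all $u\in U$. Within $U_\tau$, membership in $U$ depends only on the values of $a,b,v,e$. So $U$ is closed under changing the fresh inputs of $\mathit{Sim}$.

Now let $u\in U_\tau$, and let $t$ be so large that $t-(N+1)$ lies in a row with number at least $N$. Let $o$ be its offset in this row. Choose a window and an index $\rho$ by $(\dagger)$. Overwrite $a,b,v$ with the pattern for $o$ in this window, and put $e$ exactly at $t-(N+1)$ and $t$. By (4), the resulting input lies in $U$. It agrees with $u$ on $I_1$, because only hidden propositions were changed.

Thus $U$ is nonempty, and $e$ measures $N+1$ against $p_1$ in $(f,U,U)$. By Lemma 5.2, $\mathcal A$ accepts $y$. This proves the claim.

The formula $\Phi$ is computable in polynomial time, and $N$ is even. Choosing $j=n+1$ proves Item 1. For Item 2, add a valid LTL conjunct to ensure $|\Phi|\ge4m$. By (2), we then have $\mathrm{opt}(\Phi)/\exp_j(|\Phi|)<1$. So the only $j$-approximation for $\Phi$ is $\mathrm{opt}(\Phi)$ itself.

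Only $n+1$ Turing machines were used, so a single width $c$ suffices. ∎

### 4.4 Request-Response Specifications

In the previous proof, the environment places the tokens, and $\mathbf{F_P}$ detects distances that are too short. We now exchange the roles. Process $p_1$ places the tokens, and two request-response conditions forbid distances that are too long. No hidden propositions are needed, but the measured distance is only useful against $p_2$. This accounts for the loss of one exponential.

**Theorem 3.** *For every $n\ge2$ there is a $c$ such that, in every $c$-wide nested architecture of height $n$, deciding whether $\mathrm{opt}(\varphi)$ is odd for a request-response formula $\varphi$ is $2n$-ExpTime-complete. Hardness holds for realizable formulas with two request-response conditions.*

*Proof.* Membership follows from Theorem 1. Fix an alternating machine $\mathcal A$ for a $2n$-ExpTime-complete language. Given $y$, choose a polynomially bounded $m\ge2$ such that $\mathcal A$ uses at most $\exp_{2n-1}(m)$ cells on $y$. Use Section 4.2 with $j=n+1$.

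Give $p_1$ fresh inputs $\mathit{open},\mathit{move},\mathit{mark}\in H_1$ and fresh outputs $a,b,e,\mathit{req}_a,\mathit{req}_b,\mathit{quit}$. Take $\mathit{Sim}$ from Lemma 5 with $g=2$ and $\pi=e$. By (2), its space condition holds for $d=N+1$.

A row is *announced* by an input proposition if that proposition holds at the position just before the row. The *active window* is the first window whose first row is announced by $\mathit{open}$. Let $\mathit{tok}$ be a fixed LTL formula expressing the following first-order conditions. If there is no active window, it requires instead that $a,b,e,\mathit{req}_a,\mathit{req}_b$ never hold.

- Each row of the active window contains exactly one $a$ and exactly one $b$, and neither occurs elsewhere. This time, let $a_\rho$ and $b_\rho$ be their offsets from the *end* of the row with index $\rho$. For $\rho<2N$, define $v_\rho=1$ if $b_\rho=N$, or if $a_\rho<N$ and the row is announced by $\mathit{move}$. Otherwise, define $v_\rho=0$.
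- For each $\rho<2N$, the proposition $\mathit{req}_a$ holds $2-v_\rho$ steps after the $a$ of that row, and $\mathit{req}_b$ holds $1+v_\rho$ steps after its $b$. There are no other requests.
- The proposition $e$ holds exactly at the $a$-positions of the rows with indices $\rho$ and $\rho+1$, where $\rho<2N$ is the least index such that $v_\rho=0$ and the row is announced by $\mathit{mark}$. If there is no such index, $e$ never holds.

These conditions do not depend on $N$, since offset $N$ denotes the first position of a row.

Let $\mathit{slow}$ say that $a$ holds exactly at the positions of $\mathit{tick}_1$, that $\mathit{req}_a$ holds exactly one step after them, and that $\mathit{req}_b$ never holds. In a ruled outcome satisfying $\mathit{slow}$, every request waits exactly $N$ steps. Define

$$\begin{aligned}
\chi&=\gamma\to\Big(\mathit{Rul}\wedge\big((\mathit{quit}\wedge\mathit{slow})\vee(\neg\mathit{quit}\wedge\mathit{tok}\wedge\mathit{Sim})\big)\Big),\\
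\Psi&=\chi\wedge\mathbf G(\mathit{req}_a\to\mathbf{F_P}a)\wedge\mathbf G(\mathit{req}_b\to\mathbf{F_P}b).
\end{aligned}$$

Again we show that $\mathrm{opt}(\Psi)$ is $N-1$ if $\mathcal A$ accepts $y$, and $N$ otherwise.

*The bound $N$ is always realizable.* Use the strategies of Lemma 6.1. Process $p_1$ reads $s^*$, so it can keep track of the ticks. It outputs $\mathit{quit}$ and obeys $\mathit{slow}$.

*If $\mathcal A$ accepts $y$, the bound $N-1$ is realizable.* Use the strategies of Lemmas 6.1 and 5.1, and do not quit. In the active window, $p_1$ chooses

$$a_0=b_0=0,\qquad a_{\rho+1}=a_\rho+v_\rho,\qquad b_{\rho+1}=b_\rho+1-v_\rho .$$

For $\rho<2N$, we have $a_\rho+b_\rho=\rho<2N$. By the definition of $v_\rho$, the offset that is incremented is therefore below $N$, so both tokens stay within their rows. All announcements arrive before the row begins, and hence a finite-state strategy can obey $\mathit{tok}$ in this way. Every request waits $N-1$ steps. Every $e$-pair has length $N+1$, so $\mathit{Sim}$ holds.

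*If some $f$ realizes $\Psi$ with a bound $k\le N-1$, then $k=N-1$ and $\mathcal A$ accepts $y$.* Take $\tau$ from Lemma 6.2. For $u\in U_\tau$, the outcome $f[u]$ is ruled and so cannot satisfy $\mathit{slow}$. It therefore satisfies $\mathit{tok}\wedge\mathit{Sim}$.

Suppose that it has an active window. The distance between consecutive occurrences of $a$ is $N+1-(a_{\rho+1}-a_\rho)$, and the request forces it to be at most $2-v_\rho+k$. For $b$, the distance is at most $1+v_\rho+k$. These are the inequalities (3) with $\Delta=N-1-k$. Some input in $U_\tau$ opens a window, so Lemma 7 yields $k=N-1$. Moreover, in every active window we have $a_0=b_0=0$ and equality in (3).

Let $u\in U_\tau$, and let $t$ be so large that $t-(N+1)$ lies in a row with number at least $N$. Let $o$ be its offset from the end of this row. Choose a window and an index $\rho$ by $(\dagger)$. Change $u$ so that the only announcements are the following:

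- $\mathit{open}$ announces the row with index $0$;
- $\mathit{move}$ announces the rows with indices below $o$;
- $\mathit{mark}$ announces the row with index $\rho$.

By induction on the index, the equalities give $v_0\cdots v_{o+N-1}=1^o0^N$. Hence $a_\rho=a_{\rho+1}=o$, and $(t-(N+1),t)$ is an $e$-pair. The new input lies in $U_\tau$ and agrees with $u$ on $I_2$.

Thus $e$ measures $N+1$ against $p_2$ in $(f,U_\tau,U_\tau)$. By Lemma 5.2, $\mathcal A$ accepts $y$. ∎

## 5 Pipelines and Asynchronous Synthesis

The *pipeline* of a nested architecture is obtained as follows. Each $p_i$ keeps its private outputs $O_i$, and $p_1$ still reads $I_1$. For $i<n$, process $p_i$ additionally outputs a fresh copy of $I_{i+1}$, and this copy is the entire input of $p_{i+1}$. The next proof uses the standard forwarding argument (cf. [2]).

**Corollary 1.** *The hardness statements of Theorems 2 and 3 also hold for the pipelines of the architectures in those theorems.*

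*Proof.* Add an LTL conjunct requiring that each copy is initially false and then repeats the corresponding input of its sender with a delay of one step. In the original formula, replace every $\alpha\in O_i$ by $\mathbf X^{i-1}\alpha$.

Process $p_i$ now receives $I_i$ with a delay of $i-1$ steps. Its private output at time $t+i-1$ is therefore based on exactly the information that it had at time $t$ in the nested architecture. Finite-state profiles translate in both directions, and the optimal bound is unchanged. The request-response conditions of $\Psi$ mention only $O_1$, so they keep their form. ∎

In the asynchronous model of [7], the environment controls a proposition $\mathit{sched}$, and a process keeps its state on every letter without $\mathit{sched}$. Bounded fairness is expressed by the assumption $\mathbf G\,\mathbf{F_P}\,\mathit{sched}$. Unscheduled steps can take the place of hidden propositions.

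**Corollary 2.** *There is an asynchronous architecture with one system process, which reads all environment outputs, for which the following problem is 3-ExpTime-hard. Given a PROMPT-LTL formula $\psi$, compute the least $l$ such that some finite-state implementation satisfies $\psi$ with bound $l$ on all outcomes that satisfy $\mathbf G\,\mathbf{F_P}\,\mathit{sched}$ with bound $1$.*

*Proof.* Take $\Phi$ from the proof of Theorem 2 with $n=1$ and $j=2$. Let the LTL formula $\mathit{odd}$ say that $\mathit{sched}$ holds exactly at the odd positions. This schedule satisfies the assumption with bound $1$.

We represent the synchronous step $t$ by the positions $2t$ and $2t+1$. The translation $\theta\mapsto\theta^\circ$ leaves literals over $H_0\cup O_1$ unchanged, prefixes literals over $I_1$ with $\mathbf X$, commutes with $\wedge$ and $\vee$, and replaces $\mathbf X$ by $\mathbf{XX}$. Further,

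$$(\theta_1\,\mathbf U\,\theta_2)^\circ=(\mathit{sched}\vee\theta_1^\circ)\,\mathbf U\,(\neg\mathit{sched}\wedge\theta_2^\circ),\qquad(\mathbf{F_P}\theta)^\circ=\mathbf{F_P}(\neg\mathit{sched}\wedge\theta^\circ),$$

and $\mathbf R$ is treated dually to $\mathbf U$. Let $\psi=\mathit{odd}\to\Phi^\circ$.

Under $\mathit{odd}$, the formula $\Phi^\circ$ holds with bound $l$ if, and only if, the represented word satisfies $\Phi$ with bound $\lfloor l/2\rfloor$. The output at position $2t$ depends only on the odd positions before it. These carry the visible inputs of the steps $0,\dots,t-1$, together with values of $H_0$ that the formula ignores.

Fixing the ignored values to false turns a realizing asynchronous implementation into a realizing synchronous one. Conversely, a synchronous implementation can be run at the scheduled steps. Hence the least $l$ is $2\,\mathrm{opt}(\Phi)$. ∎

## 6 Conclusion

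The reduction of [7] shows that asking for some bound adds nothing to the difficulty of synchronous distributed synthesis. We have shown that this does not extend to the least bound. In sufficiently wide nested architectures with at least four hidden propositions, optimization raises the height of the exponential tower from $n+1$ to $2n+1$, and every intermediate height corresponds to a degree of precision. For request-response specifications in sufficiently wide nested architectures with $n\ge2$, the height is $2n$.

We have not classified arbitrary PROMPT-LTL formulas in architectures without hidden propositions. For $n\ge2$ and sufficient width, Theorems 1 and 3 place the exact problem between $2n$-ExpTime and $(2n+1)$-ExpTime. For $n=1$, it is the perfect-information problem of [14, 17], to which our lower bounds do not apply.
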